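# Task-Independent Optimal Updates for Binary Markov Sources under Per-State Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination that knows the update policy can learn from the age of an update and from the absence of one. We ask how independent two-state Markov sources should report, over reliable unit-delay links, to a destination that uses all of this information, for instance to select the top-$K$ free sources. We first bound each source's probability of transmitting in each state and time slot. Under such a budget, one two-threshold policy is optimal for every $K$, every priority order and every loss function, at all times simultaneously. We then find the exact long-run trade-off between total rate and error among policies whose transmission probabilities vary slowly. It is attained by time-sharing two configurations in which each source reports every change, stays silent, or announces only its rarer state and then pauses for a fixed time. The restriction to slow variation is unnecessary for additive losses, but for top-1 selection a periodic schedule can be strictly better. Finally, with no restriction on the policies, we show that ages and silences save at most a factor of two in long-run rate, and that this constant is best possible.

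## I. Introduction and Outline

Networks are often built so that the protocol which delivers status updates is designed separately from the application which acts on them. The usual price of this separation is that the application treats the last value it received as the current one. It ignores how old that value is, and what the source's silence since then implies.

Graves, Perazzone and Chan [1] adopt this convention in their study of a destination that must identify the $K$ highest-priority free sources among $N$ binary Markov sources. They approximate the error probability within a factor of four and optimize the approximation. They also note that a selector based on likelihoods would do better, and set it aside because applications and protocols are designed independently. This raises two questions. If the destination does use everything it knows, can the update policy still be designed without knowing the task? And how much does the better destination gain?

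As an example, consider a dispatcher who follows a machine that is rarely free. Reporting every change costs two messages per free period. The machine could instead announce "free" and then say nothing for an agreed time, during which the dispatcher's confidence fades. Once that time has passed, the machine announces again as soon as it is free, so continued silence proves that it is busy. Most free periods now cost one message. Whether the loss of certainty is worth the saving depends on the dispatcher's alternatives, that is, on all the other machines.

Joint design of the transmitter and the receiver has a long history. For sources with symmetric unimodal increments, majorization arguments show that threshold policies are optimal and that the receiver's best estimate does not use silence [2], [3], [4]. These arguments need symmetry. For general finite-state sources, Santi *et al.* [5] and Talli *et al.* [6] showed that silence is useful. The latter work reduces the receiver's state to the last message and its age, finds the cheapest policy that keeps the receiver certain, and gives an exponential-time algorithm for near-optimal policies. Planchon *et al.* [7] study when time-invariant policies are optimal for a single transmitter. Structural results are also known for a binary source with a last-value receiver [8], and for receivers that use the age of an update but draw no inference from silence [9], [10]. In each of these works the policy is optimized for one given loss.

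Our comparison of policies uses Blackwell's order [11], in its classical description by integrated quantile functions. Greedy rules are known to be optimal in two-state dynamic persuasion, where messages are free [12], and in Gaussian information acquisition, where a dynamic Blackwell comparison is used [13]. The pausing policy of the example resembles soft-state signaling, which has been compared with hard-state signaling by evaluating particular protocols [14]. We know of no earlier result that gives one optimal push policy for all losses, or that proves the pausing policy optimal.

In this paper, we show that the task affects the design only through two numbers per source and time slot: how often the source transmits when busy, and how often when free. The next section gives the model. We then construct the policy that is optimal for all tasks, solve for its steady states, and show where steady states stop being optimal. We finish by measuring what the better destination gains.

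## II. Notation and Model

### A. Notation

Vectors are bold, $[k]=\{1,\dots,k\}$, and $x^+=\max(x,0)$. The indicator of an event is $1\{\cdot\}$. For functions on $[0,1]$, $\|\cdot\|$ is the supremum norm, and inequalities are pointwise. For vectors, $|\cdot|$ is the $\ell^1$ norm. We drop the source index when only one source is involved.

### B. Model

The sources are those of [1]. At time $t\in\{0,\dots,T\}$, source $n\in[N]$ is busy ($X_n(t)=0$) or free ($X_n(t)=1$). It moves from busy to free with probability $\mu_n$ and from free to busy with probability $\lambda_n$, where $0<\mu_n,\lambda_n<1/2$. The chains are independent and stationary. We write

$$
\zeta_n=\mu_n+\lambda_n,\qquad a_n=1-\zeta_n,\qquad p_n=\frac{\mu_n}{\zeta_n},\qquad q_n=1-p_n .
$$

At time $t\in[T]$ the source may send $X_n(t)$, which arrives at time $t+1$. Let $U_n(t)\in\{0,1\}$ indicate an update. A *policy* makes each $U_n(t)$ a function of $X_n(0),\dots,X_n(t)$ and of a random seed that source $n$ shares with the destination. Seeds are independent of the chains and of each other. Sources do not hear one another.

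Let $\mathcal F_n(t)$ be generated by the seed, the updates and the silences of source $n$ up to time $t$. The *posterior* and the *prediction* are

$$
\pi_n(t)=\Pr\big(X_n(t)=1\mid\mathcal F_n(t)\big),\qquad \sigma_n(t)=\Pr\big(X_n(t)=1\mid\mathcal F_n(t-1)\big).
$$

Thus $\pi_n(0)=p_n$ and $\sigma_n(t)=p_n+a_n(\pi_n(t-1)-p_n)$. The *monitoring vector* $\mathbf Y(t)$ holds the last value received from each source by time $t$, and starts at a fixed vector.

### C. System Operation

A *task* is a finite set of decisions $d$ with a loss $\ell(\mathbf x,d)\in[0,1]$. Let $S(\mathbf x)$ be the set of the first $K$ free sources in $\mathbf x$, or of all free sources if there are fewer. The *top-$K$ task* of [1] has $\ell(\mathbf x,d)=1\{d\ne S(\mathbf x)\}$. A task is *additive* if $d=(d_1,\dots,d_N)$ with freely chosen coordinates and $\ell(\mathbf x,d)=\sum_n\ell_n(x_n,d_n)$. Every task with $N=1$ is additive.

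Given all that the destination knows at time $t$, the $X_n(t)$ are independent with means $\sigma_n(t)$. Its least conditional expected loss is therefore $L(\boldsymbol\sigma(t))$, where

$$
L(\mathbf s)=\min_d\sum_{\mathbf x\in\{0,1\}^N}\ell(\mathbf x,d)\prod_n s_n^{x_n}(1-s_n)^{1-x_n}.
$$

**Operational Definition 1.** The *update rate* of a policy is $\frac1T\sum_{t=1}^T\sum_n\mathbb E[U_n(t)]$. Its *error* is $\frac1T\sum_{t=1}^T\mathbb E[L(\boldsymbol\sigma(t))]$.

**Operational Definition 2.** A *budget* is an array of nonnegative pairs $\mathbf u_n(t)=(u_{n,0}(t),u_{n,1}(t))$. A policy *meets* the budget if

$$
\Pr\big(U_n(t)=1,\ X_n(t)=x\big)\le u_{n,x}(t)\qquad\text{for all }n,x,t.
$$

The policy's *own budget* is the one that gives equality.

**Operational Definition 3.** For $r>0$, consider sequences of policies, one for each $T$, whose update rates have limit superior at most $r$. Let $D(r)$ be the infimum of the limit superior of the error. We use three variants.

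- $D_{\rm slow}(r)$ allows only *slowly varying* sequences, whose own budgets satisfy $\sum_n\sum_{t<T}|\mathbf u_n(t+1)-\mathbf u_n(t)|=o(T)$.
- $D_{\rm hold}(r)$ allows all policies, but the decision must be a function of $t$ and $\mathbf Y(t)$.
- $D_{\rm naive}(r)$, for the top-$K$ task, allows all policies, but the decision is $S(\mathbf Y(t))$, as in [1].

In the last two variants, the error is the time-averaged expected loss of the stated decision.

## III. Main Theorems

We begin with a way to measure what the destination knows about one source. Let $\pi\in[0,1]$ be a random variable with mean $p$. Its *curve* is

$$
C(m)=\max\big\{\mathbb E[\varphi\,(\pi-p)]:\ 0\le\varphi\le1,\ \mathbb E[\varphi]=m\big\},\qquad m\in[0,1].
$$

Equivalently, $C(m)$ is the integral over $[0,m]$ of the nonincreasing quantile function of $\pi-p$. If $\pi$ is the posterior of $X$, then $C(m)$ is the largest covariance with $X$ of a randomized test of size $m$. No knowledge gives $C=0$, and full knowledge gives

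$$
F(m)=\min\{qm,\ p(1-m)\}.
$$

The curves are exactly the concave functions with $0\le C\le F$.

Let $\widehat C$ equal $aC$ on $[0,1]$ and equal the formula for $F$ on the rest of $\mathbb R$. For a pair $\mathbf u=(u_0,u_1)$, define

$$
(\Psi_{\mathbf u}C)(m)=\min\big\{F(m),\ \widehat C(m+u_0-u_1)+pu_0+qu_1\big\}. \tag{1}
$$

The factor $a$ accounts for one step of the chain. The updates then translate the curve.

The *threshold policy* for a budget acts as follows at time $t$, with $\mathbf u=\mathbf u_n(t)$. Let $s$ be the nonincreasing quantile function of the prediction $\sigma(t)$, which the source can compute. Using a fresh uniform variable from the seed to break ties, give the realized prediction a rank $Z$ that is uniform on $[0,1]$ and satisfies $\sigma(t)=s(Z)$. Set

$$
z_0=\max\Big\{z\in[0,1]:\int_0^z(1-s)\le u_0\Big\},\qquad
z_1=\min\Big\{z\in[z_0,1]:\int_z^1 s\le u_1\Big\}. \tag{2}
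$$

The source transmits if $Z<z_0$ and it is busy, or if $Z>z_1$ and it is free. Otherwise it is silent. The rule involves only the source's own parameters and budget.

**Theorem 4.** *Fix $T$ and a budget. Let $C_n(0)=0$ and $C_n(t)=\Psi_{\mathbf u_n(t)}C_n(t-1)$. The threshold policy meets the budget, and under it $\pi_n(t)$ has curve $C_n(t)$. Under any policy that meets the budget, the curve of $\pi_n(t)$ is at most $C_n(t)$. Consequently, among these policies, the threshold policy minimizes $\mathbb E[L(\boldsymbol\sigma(t))]$ for every task and every $t\in[T]$.*

*Proof:* The full proof is in Appendix A. Any test can be compared with the test that pretends no update arrived in the last slot. The two differ only when there is an update, which gives (1) as an upper bound. The threshold policy attains this bound for all $m$ at once. Since (1) is monotone in $C$, doing best in the present slot is also best for all later ones. ∎

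**Remark 5.** When $Z$ lies outside $[z_0,z_1]$, the destination learns the state whether or not an update is sent. The policy therefore checks the source at the two extremes of the prediction, where silence is most likely to give the answer for free. The upper bound does not use the content of an update, so longer messages would not help.

Theorem 4 answers the first question. It also reduces the finite-horizon problem, with no approximation, to a choice of $2NT$ numbers. We next make that choice for long horizons.

Call the free state *rare* if $p\le1/2$, and the busy state rare otherwise. Let $\bar p=\min(p,q)$ and $b_j=\bar p+(1-\bar p)a^j$. A source can run one of the following *modes*, indexed by $\tau$.

- **Mode $0$.** Send in the first slot and at every change of state. The long-run rate is $R(0)=2\mu\lambda/\zeta$, and the posterior is exact.
- **Mode $\tau$, for $1\le\tau<\infty$.** Send if and only if the state is the rare one and nothing was sent in the previous $\tau-1$ slots. The long-run rate is
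$$
R(\tau)=\frac{\bar p}{b_0+\dots+b_{\tau-1}} .
$$
In steady state, the posterior of the rare state takes each of the values $b_0,\dots,b_{\tau-1}$ with probability $R(\tau)$, and is $0$ otherwise.
- **Mode $\infty$.** Never send. Here $R(\infty)=0$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| State | 0 | 1 | 1 | 0 | 0 | 1 | 1 | 1 | 1 | 0 |
| Updates, mode 0 | 0 | 1 | | 0 | | 1 | | | | 0 |
| Updates, mode 3 | | 1 | | | | 1 | | | 1 | |
| Posterior, mode 3 | 0 | 1 | $b_1$ | $b_2$ | 0 | 1 | $b_1$ | $b_2$ | 1 | $b_1$ |

*Table I. Two modes on one sample path of a source that is rarely free.*

A *profile* $\boldsymbol\tau$ assigns a mode to each source. Let $R(\boldsymbol\tau)=\sum_nR_n(\tau_n)$. Let $P(\boldsymbol\tau)$ be the value of $\mathbb E[L(\boldsymbol\sigma)]$ under the product of the steady-state laws, which is an explicit finite sum. Define

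$$
G(r)=\min\big\{\eta P(\boldsymbol\tau)+(1-\eta)P(\boldsymbol\tau'):\ \eta R(\boldsymbol\tau)+(1-\eta)R(\boldsymbol\tau')\le r\big\}, \tag{3}
$$

where the minimum is over $\eta\in[0,1]$ and pairs of profiles.

**Theorem 6.** *For every task and every $r>0$, $D_{\rm slow}(r)=G(r)$. This value is attained by running one profile for a fraction $\eta$ of the horizon and another for the remainder. If the task is additive, then also $D(r)=G(r)$.*

*Proof:* See Appendix B. The map $\Psi_{\mathbf u}$ is a contraction, so under a slowly varying budget the curve stays near a fixed point. We show that every fixed point is dominated by a mixture of modes of no greater rate. For additive tasks, we apply the bound of Theorem 4 at a uniformly random time. ∎

For $N=1$, Theorem 6 gives the exact trade-off of a binary Markov source under any loss, over all policies. With several sources one might expect the same, since the model does not change with time. The next theorem shows that this fails for the task of [1].

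**Theorem 7.** *There are sources and a rate $r>0$ for which the top-1 task has $D(r)<D_{\rm slow}(r)$.*

*Proof:* See Appendix C. In the example, announcements from two sources are partly redundant when they overlap, so on average they interfere under every profile. A periodic schedule removes the overlap, and lets an old announcement from the second source settle a close decision about the first. ∎

We do not have a closed form for $D(r)$ for general tasks. The last theorem locates it within a factor in rate, and answers the second question. Let

$$
\kappa=\max_n\frac{2\max(\mu_n,\lambda_n)}{\mu_n+\lambda_n}\in[1,2).
$$

**Theorem 8.**

*(a) For every task and every $r>0$,*
$$
D_{\rm hold}(\kappa r)\le D(r)\le D_{\rm slow}(r)\le D_{\rm hold}(r).
$$

*(b) For every $\kappa\in[4/3,2)$ and $0<c<\kappa$, there are sources with that value of $\kappa$ and a rate $r>0$ for which the top-1 task has $D_{\rm slow}(r)<D_{\rm hold}(cr)$.*

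*(c) For the top-$K$ task and every $r>0$,*
$$
D(r)\le D_{\rm naive}(r)\le 2D(r)-D(r)^2 .
$$

*Proof:* See Appendix D. Parts (a) and (b) follow the height of the curve. An update adds at most $\max(p,q)$ to it in general, but only $1/2$ on average when the destination keeps just the last value. Part (c) combines Theorem 4 with the posterior sampling argument of Cover and Hart [15]. ∎

Thus ages and silences are worth nothing in the long run when all sources are symmetric. In general they are worth less than a factor of two in rate, and the pausing modes approach that factor. Part (c) shows that the best error of the selector in [1] is at most twice that of any destination at the same rate. We do not claim that the constant in (c) is sharp.

## Appendix A: Proof of Theorem 4

From the quantile description of a curve, for $\theta,m\in[0,1]$,

$$
\mathbb E(\pi-\theta)^+=\max_m\big[C(m)+(p-\theta)m\big],\qquad
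C(m)=\min_\theta\big[\mathbb E(\pi-\theta)^++(\theta-p)m\big]. \tag{4}
$$

In particular, $\max C=\mathbb E(\pi-p)^+$. For independent $\pi_1,\dots,\pi_N$ with means $p_n$, let $\Lambda(\boldsymbol\pi)$ be the expectation of $L$ at the predictions $p_n+a_n(\pi_n-p_n)$. The expected loss at time $t+1$ is $\Lambda(\boldsymbol\pi(t))$.

**Lemma 9.** *Let $\boldsymbol\pi$ and $\boldsymbol\pi'$ each have independent coordinates with means $p_n$. If their curves satisfy $C_n\le C'_n+\varepsilon_n$ with $\varepsilon_n\ge0$, then*
$$
\Lambda(\boldsymbol\pi)\ge\Lambda(\boldsymbol\pi')-2\sum_n\varepsilon_n .
$$

*Proof:* Fix all coordinates but the $n$th. The integrand is a minimum of finitely many affine functions of $\pi_n$ with slopes in $[-1,1]$. It can therefore be written as an affine function minus $\sum_ic_i(\pi_n-\theta_i)^+$, with $c_i\ge0$ and $\sum_ic_i\le2$. By (4), replacing $\pi_n$ with $\pi_n'$ raises its expectation by at most $2\varepsilon_n$. Replace the coordinates one at a time. ∎

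**Lemma 10.** *The map $\Psi_{\mathbf u}$ takes curves to curves and is monotone in $C$. Moreover,*
$$
\|\Psi_{\mathbf u}C-\Psi_{\mathbf u'}C'\|\le a\|C-C'\|+|\mathbf u-\mathbf u'|,\qquad
\max\Psi_{\mathbf u}C\le a\max C+pu_0+qu_1 .
$$

*Proof:* The function $\widehat C$ is concave on $\mathbb R$ with slopes in $[-p,q]$. Hence

$$
(x,y)\longmapsto\widehat C(m+x-y)+px+qy \tag{5}
$$

is nondecreasing and 1-Lipschitz in each variable on $\mathbb R^2$. In particular, $aC\le\Psi_{\mathbf u}C\le F$. Also $\Psi_{\mathbf u}C$ is concave, being a minimum of concave functions. The remaining claims follow from (1), because the part of $\widehat C$ outside $[0,1]$ is negative and does not depend on $C$. ∎

**Lemma 11.** *Let $X$ be a bit and $\mathcal G$ a $\sigma$-field with $\Pr(X=1\mid\mathcal G)=p+a(\pi-p)$, where $\pi$ has curve $C$. Let $M$ be a message, with $M=\bot$ meaning silence, and suppose $\Pr(M\ne\bot,X=x)\le u_x$ for $x=0,1$. Then the curve of $\Pr(X=1\mid\mathcal G,M)$ is at most $\Psi_{\mathbf u}C$. Equality holds for the threshold rule (2), which satisfies these constraints.*

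*Proof:* Let $\varphi\in[0,1]$ be a test of mean $m$ based on $\mathcal G$ and $M$. Let $\varphi'$ be the $\mathcal G$-measurable test obtained by substituting $\bot$ for $M$. The tests agree when $M=\bot$, so

$$
x:=\mathbb E[(\varphi'-\varphi)1\{X=0\}]\le u_0,\qquad
y:=\mathbb E[(\varphi-\varphi')1\{X=1\}]\le u_1 .
$$

The mean of $\varphi'$ is $m+x-y$, and $\Pr(X=1\mid\mathcal G)$ has curve $aC$. Therefore

$$
\mathbb E[\varphi(X-p)]=\mathbb E[\varphi'(X-p)]+px+qy\le\widehat C(m+x-y)+px+qy .
$$

By the monotonicity of (5), we may replace $(x,y)$ with $(u_0,u_1)$. Every curve is at most $F$, so the upper bound follows.

Now use the threshold rule. It satisfies the constraints by (2). The state is revealed when $Z\notin[z_0,z_1]$, and otherwise the posterior stays at $s(Z)$. If $z_0=z_1$, the new curve is $F$, and equality follows.

If $z_0<z_1$, both inequalities in (2) are tight. Put $\delta=u_1-u_0$. The state is revealed to be free with probability $(z_0-u_0)+u_1=z_0+\delta$. The new quantile function at $m$ is therefore

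$$
\begin{cases}
1, & m<z_0+\delta,\\
s(m-\delta), & z_0+\delta<m<z_1+\delta,\\
0, & m>z_1+\delta .
\end{cases} \tag{6}
$$

On the two outer intervals the new curve equals $F$. Since $aC(z_0)=\int_0^{z_0}(s-p)=qz_0-u_0$, on the middle interval it equals

$$
q(z_0+\delta)+aC(m-\delta)-aC(z_0)=aC(m-\delta)+pu_0+qu_1 .
$$

At every $m$, then, the new curve equals one of the two terms in (1). It is thus at least their minimum, and equality follows from the upper bound. ∎

*Proof of Theorem 4:* Apply Lemma 11 with $\mathcal G=\mathcal F_n(t-1)$ and $X=X_n(t)$. Induction on $t$, using the monotonicity in Lemma 10, gives both statements about curves. Lemma 9 with $\varepsilon_n=0$ gives the statement about losses. ∎

## Appendix B: Proof of Theorem 6

Exchanging the names of the two states replaces $C(m)$ with $C(1-m)$ and swaps $(p,u_0)$ with $(q,u_1)$. In statements about one source we may therefore assume $p\le1/2$.

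We first verify the description of mode $\tau$ for $1\le\tau<\infty$. From its first slot on, the posterior is a Markov chain on $\{b_0,\dots,b_{\tau-1},0\}$. It moves from $b_j$ to $b_{j+1}$ for $j<\tau-1$. It moves to $b_0=1$ with probability $b_\tau$ from $b_{\tau-1}$ and with probability $\mu$ from $0$, and otherwise it moves from these two states to $0$.

This chain is irreducible and aperiodic, so its law converges geometrically. In the limit, $b_0,\dots,b_{\tau-1}$ have equal masses, and this common mass is the update rate. The mean is $p$, which identifies the mass as $R(\tau)$.

Note that $R(\tau)$ decreases strictly to $0$ for $\tau\ge1$, and that $R(0)=2\lambda p<p=R(1)$. Summing a geometric series, the steady-state curve of mode $\tau$ has height

$$
\mathbb E(\pi-p)^+=R(\tau)\,\frac{(1-\bar p)(1-a^\tau)}{\zeta}. \tag{7}
$$

Mode $0$ has height $pq=R(0)/(2\zeta)$.

By (7) and Lemma 9, $P(\boldsymbol\tau)$ is continuous as modes tend to $\infty$. The points $(R(\boldsymbol\tau),P(\boldsymbol\tau))$ therefore form a compact subset of the plane. Every point on the lower boundary of its convex hull is a combination of two of them. So the minimum in (3) exists, and allowing mixtures of more profiles does not lower it. The function $G$ is convex, nonincreasing, and continuous for $r>0$.

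We will use one mixture repeatedly. Mode $0$ with weight $e$ and mode $\infty$ with weight $1-e$ give the posterior values $1,p,0$ with masses $ep,1-e,eq$. This mixture has

$$
\text{curve }\min\{F,\ epq\}\qquad\text{and rate }\ eR(0)=2\zeta\,epq. \tag{8}
$$

By Lemma 10, $\Psi_{\mathbf u}$ has a unique fixed point $C^*_{\mathbf u}$, and its iterates converge to it. The same lemma gives

$$
\|C^*_{\mathbf u}-C^*_{\mathbf u'}\|\le\frac{|\mathbf u-\mathbf u'|}{\zeta},\qquad\text{and}\qquad C\le\Psi_{\mathbf u}C\ \Longrightarrow\ C\le C^*_{\mathbf u}. \tag{9}
$$

**Lemma 12.** *For every $\mathbf u$ there is a mixture of the steady-state laws of modes whose mean rate is at most $u_0+u_1$ and whose curve is at least $C^*_{\mathbf u}$.*

*Proof:* Assume $p\le q$. If $u_0+u_1\ge R(0)$, use mode $0$. Suppose then that $u_0+u_1<R(0)=2\lambda p$.

If $u_1\le u_0$, Lemma 10 gives

$$
\max C^*_{\mathbf u}\le\frac{pu_0+qu_1}{\zeta}\le\frac{u_0+u_1}{2\zeta}.
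$$

Use (8) with $e=(u_0+u_1)/R(0)$.

If $u_1>u_0$, put $\delta=u_1-u_0$ and $e=u_0/(\lambda p)<1$. Then $eR(0)+\delta=u_0+u_1<R(0)$, so $0<\delta/(1-e)<R(0)<R(1)$. Choose $\tau\ge1$ and $\eta\in[0,1]$ with

$$
\frac{\delta}{1-e}=\eta R(\tau)+(1-\eta)R(\tau+1).
$$

Mix modes $0$, $\tau$ and $\tau+1$ with weights $e$, $(1-e)\eta$ and $(1-e)(1-\eta)$. The mean rate is $u_0+u_1$. The mixed law has

- mass $ep+\delta$ at $b_0=1$,
- mass $\delta$ at each of $b_1,\dots,b_{\tau-1}$,
- mass $\delta'=(1-e)(1-\eta)R(\tau+1)\le\delta$ at $b_\tau$,

and its remaining mass at $0$. Its mean is

$$
ep+\delta\sum_{j=0}^{\tau-1}b_j+\delta'b_\tau=p. \tag{10}
$$

We claim that its curve is $C^*_{\mathbf u}$. Any law of mean $p$ is that of a posterior: draw $\pi$, then draw a bit of mean $\pi$. By Lemma 11, it suffices to show that one step of the chain followed by the threshold rule reproduces the law.

The step moves the mass at $b_j$ to $b_{j+1}$, and the mass at $0$ to $\mu$, which is below every $b_j$. Take $z_0=ep$ and $z_1=ep+(\tau-1)\delta+\delta'$. The ranks below $z_0$ have prediction $b_1=1-\lambda$, so

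$$
\int_0^{z_0}(1-s)=ep\lambda=u_0 .
$$

The ranks in $[z_0,z_1]$ carry mass $\delta$ at each of $b_1,\dots,b_{\tau-1}$ and mass $\delta'$ at $b_\tau$. By (10),

$$
\int_{z_1}^1s=p-epb_1-\delta\sum_{j=1}^{\tau-1}b_j-\delta'b_\tau=ep\lambda+\delta=u_1 .
$$

Since $0<s<1$, these are the thresholds in (2). By (6), the new law has mass $ep+\delta$ at $1$, keeps the middle ranks, and has the rest at $0$. This is the law we started with. ∎

*Proof of Theorem 6:* For achievability, run $\boldsymbol\tau$ for $\lfloor\eta T\rfloor$ slots and then start $\boldsymbol\tau'$ afresh. Letting the destination discard the first phase can only increase its error. By geometric convergence, the budgets have bounded total variation, the rate is at most $r+O(1/T)$, and the error is at most $G(r)+O(1/T)$.

For the converse, take a slowly varying sequence with own budgets $\mathbf u_n(t)$. Let $C_n(t)$ be as in Theorem 4, and put $\varepsilon_n(t)=\|C_n(t)-C^*_{\mathbf u_n(t)}\|$. Then $\varepsilon_n(1)\le1$. For $t\ge2$, Lemma 10 and (9) give

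$$
\varepsilon_n(t)\le a_n\varepsilon_n(t-1)+\frac{|\mathbf u_n(t)-\mathbf u_n(t-1)|}{\zeta_n}.
$$

Summing, $\sum_t\varepsilon_n(t)=o(T)$.

Let $\rho(t)=\sum_n|\mathbf u_n(t)|$, and choose the mixture of Lemma 12 independently for each source. This gives a distribution on profiles with mean rate at most $\rho(t)$, and hence mean error at least $G(\rho(t))$. By Theorem 4 and Lemma 9,

$$
\mathbb E[L(\boldsymbol\sigma(t+1))]\ge G(\rho(t))-2\sum_n\varepsilon_n(t),\qquad 1\le t<T .
$$

The loss at time $1$ is that of the all-silent profile, which is at least $G(\rho(T))$. Averaging over time and using convexity, the error is at least $G(\frac1T\sum_t\rho(t))-o(1)$. Hence $D_{\rm slow}(r)=G(r)$.

Now let the task be additive and the policy arbitrary. For one source, let $\vartheta$ be an independent uniform time in $[T]$. Let $C^-$ and $C^+$ be the curves of $\pi(\vartheta-1)$ and $\pi(\vartheta)$, and let $\bar{\mathbf u}$ be the time average of the policy's own budget. Lemma 11, with $\mathcal G$ generated by $\vartheta$ and $\mathcal F(\vartheta-1)$, gives $C^+\le\Psi_{\bar{\mathbf u}}C^-$.

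The two laws differ only in that the first contains the constant $\pi(0)=p$ with weight $1/T$, where the second contains $\pi(T)$. Jensen's inequality and (4) give $C^-\le C^+$. By (9), $C^-\le C^*_{\bar{\mathbf u}}$.

For an additive task, $L$ is a sum of functions of single coordinates. The error therefore equals $\Lambda(\pi_1(\vartheta_1-1),\dots,\pi_N(\vartheta_N-1))$ with independent uniform times $\vartheta_n$. By Lemmas 9 and 12, this is at least $G$ evaluated at the update rate. Hence $D(r)=G(r)$. ∎

## Appendix C: Proof of Theorem 7

### A. The sources

Sources 1 and 2 have the same small probability $p$ of being free. We take $a_1=0.9$, and $a_2$ will be close to $0.9$. With $J=100$, set

$$
x_j=p+qa_1^j,\qquad y_j=p+qa_2^j,\qquad w_0=\frac{x_J}{1-x_J},\qquad V=\frac{w_0}{q},\qquad\theta=\frac V{1+V}.
$$

Define

$$
g(x,w)=\big(x-(1-x)w\big)^+,\qquad
\gamma_1=\sum_{j\ge1}g(x_j,w_0),\qquad
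\gamma_2=q\sum_{j\ge1}g(y_j,V).
$$

We need $\gamma_1=\gamma_2$, together with

$$
x_{J+1}<(1-x_{J+1})\theta,\qquad
\frac{JV}{\zeta_2}<(1-x_1)(y_1-w_0),\qquad
\gamma_1>6>\max_{n=1,2}\frac1{2\lambda_n}. \tag{11}
$$

At $p=0$ and $a_2=0.9$, we have $\theta=0.9^{100}$, $V=w_0<3\cdot10^{-5}$, $\lambda_1=\lambda_2=0.1$, and $\gamma_1=\gamma_2>8$. All of (11) holds there. Near this point, $\gamma_1$ and $\gamma_2$ are continuous sums of boundedly many nonzero terms, and $\gamma_2$ is strictly increasing in $a_2$. By the intermediate value theorem, we can fix a small $p>0$ and a nearby $a_2$ for which (11) holds and $\gamma_1=\gamma_2=:\gamma$.

Sources $3,\dots,N$ have $p_n=V$ and $\zeta_n=1/2$, where $N$ is large enough that $(1-V)^{N-2}\le V$.

Suppose that these last sources are silent, and that the first two have predictions $x$ and $y$. The best top-1 decision is then correct with probability $\max\{x,(1-x)W(y)\}$, where

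$$
W(y)=\max\{y,(1-y)V\}=(1-y)V+g(y,V).
$$

Since $x$ and $y$ are independent with mean $p$, the probability of success is

$$
q^2V+\mathbb E\,g(x,w_0)+q\,\mathbb E\,g(y,V)+I,\qquad
I=\mathbb E\big[g(x,W(y))-g(x,w_0)\big]. \tag{12}
$$

We record three facts that follow from the definitions and (11):

- $W\ge\theta$, $p<\theta$, and $W(p)=w_0$;
- $g(y,V)=0$ for $y\le\theta$;
- $g(x,w)=0$ for $x\le x_{J+1}$ and $w\ge\theta$.

### B. A bound for every profile

We show that every profile satisfies

$$
1-P(\boldsymbol\tau)\le q^2V+\gamma R(\boldsymbol\tau). \tag{13}
$$

By (7) and Lemma 9, silencing a source $n\ge3$ lowers the probability of success by at most $2R_n(\tau_n)/\zeta_n\le\gamma R_n(\tau_n)$. We may therefore assume that these sources are silent and use (12).

In mode $\tau\in[1,\infty)$, the prediction $x$ equals each of $x_1,\dots,x_\tau$ with probability $d_1=R_1(\tau)$, and equals $\mu_1<p$ otherwise. Hence $\mathbb E\,g(x,w_0)\le\gamma R_1(\tau)$. Mode $0$ has the same law as mode $1$, with $d_1=p$, and then

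$$
\mathbb E\,g(x,w_0)\le p=\frac{R_1(0)}{2\lambda_1}\le\gamma R_1(0).
$$

In mode $\infty$ the term vanishes. In the same way, $q\,\mathbb E\,g(y,V)\le\gamma R_2(\tau_2)$. We write $d_2$ for the corresponding mass of source 2.

It remains to show $I\le0$. If either source is silent, then $I=0$. Otherwise, since $g$ is nonincreasing and 1-Lipschitz in $w$,

$$
g(x,W(y))-g(x,w_0)\le1\{x>x_{J+1}\}\,(w_0-W(y))^+ .
$$

We have $\Pr(x>x_{J+1})\le Jd_1$ and $\mathbb E(w_0-W(y))^+\le V\,\mathbb E(y-p)^+\le Vd_2/\zeta_2$.

The event $\{x=x_1,\,y=y_1\}$ has probability $d_1d_2$. On it, the right side above is $0$. The left side is $-(1-x_1)(y_1-w_0)$, because $x_1>1/2$ and $W(y_1)=y_1$. By (11),

$$
I\le d_1d_2\Big[\frac{JV}{\zeta_2}-(1-x_1)(y_1-w_0)\Big]<0 .
$$

This proves (13). By Theorem 6, $D_{\rm slow}(r)\ge1-q^2V-\gamma r$ for all $r>0$.

### C. A better schedule

Choose $H\ge J$ with $y_H\le\theta$. At times congruent to $0$ modulo $2H$, source 2 sends if it is free. At times congruent to $H$, source 1 sends if it is free. Nothing else is sent, so the long-run rate is $r=p/H$.

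Each of these checks reveals the state. For $1\le j\le2H$, the prediction of source 1 at $j$ slots after its check is $x_j$ with probability $p$, and is below $p$ otherwise. The same holds for source 2 with $y_j$. After the first period, the second and third terms of (12) therefore each sum to $p\gamma$ over a period.

Now consider $I$. In the first $H$ slots after a check of source 2, we have $x\le x_{J+1}$, so $I=0$. In the next $H$ slots, $y\le\theta$, so $W(y)=(1-y)V$ has mean $w_0$. Since $g$ is convex in $w$, Jensen's inequality, applied for each value of $x$, gives $I\ge0$.

The inequality is strict $J$ slots after a check of source 1. Indeed, $x=x_J$ then has probability $p$, and $g(x_J,w_0)=0$. On the other hand, $g(x_J,W(y))>0$ whenever $y>p$, which has probability $p$.

The long-run probability of success thus exceeds $q^2V+\gamma p/H$. Hence $D(r)<1-q^2V-\gamma r\le D_{\rm slow}(r)$. ∎

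## Appendix D: Proof of Theorem 8

Let $G_0$ be defined as in (3), but with only the modes $0$ and $\infty$. It is convex, nonincreasing and continuous, and $G\le G_0$.

**Lemma 13.** *For each $t=0,\dots,T-1$, suppose that the information used at time $t+1$ gives independent posteriors for the $X_n(t)$, whose curves have heights $h_n(t)$. Then the error is at least*
$$
G_0\Big(\frac1T\sum_{t=0}^{T-1}\sum_n2\zeta_nh_n(t)\Big).
$$

*Proof:* A curve of height $h$ is at most $\min\{F,h\}$, and $h\le pq$. By (8), this is the curve of a mixture of modes $0$ and $\infty$ with rate $2\zeta h$. By Lemma 9, the loss at time $t+1$ is at least $G_0(\sum_n2\zeta_nh_n(t))$. Average over $t$ and use convexity. ∎

### A. Proof of (a)

We first show $D_{\rm hold}=G_0$. Under a profile of modes $0$ and $\infty$, the best decision depends only on $\mathbf Y(t)$. Time-sharing two such profiles gives $D_{\rm hold}\le G_0$.

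For the converse, fix a source and let $h(t)=\operatorname{Cov}(Y(t+1),X(t))$, so that $h(0)=0$. Let $f_x(t)$ be the probability that an update sent at time $t$ changes the held value to $x$. Then

$$
h(t)=ah(t-1)+pf_0(t)+qf_1(t).
$$

Thus $h(t)\ge0$, and $h(t)$ is the height of the curve of $\Pr(X(t)=1\mid Y(t+1))$. The changes of $Y$ alternate in direction, so $|\sum_t(f_1(t)-f_0(t))|\le1$. Summing the recursion gives

$$
2\zeta\sum_{t=0}^{T-1}h(t)\le2\sum_{t=1}^T\big(pf_0(t)+qf_1(t)\big)\le1+\sum_{t=1}^T\mathbb E[U(t)] .
$$

Lemma 13 now gives $D_{\rm hold}\ge G_0$.

For an unrestricted destination, let $h(t)$ be the height of the curve of $\pi(t)$. Lemmas 10 and 11 give $h(t)\le ah(t-1)+\max(p,q)\,\mathbb E[U(t)]$. Since $h(0)=0$,

$$
2\zeta\sum_{t=0}^{T-1}h(t)\le\kappa\sum_{t=1}^T\mathbb E[U(t)] .
$$

By Lemma 13, $D(r)\ge G_0(\kappa r)=D_{\rm hold}(\kappa r)$. The remaining inequalities follow from $D\le D_{\rm slow}=G\le G_0$. ∎

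### B. Proof of (b)

Let $q=\kappa/2$, $p=1-q\le1/3$, and $V=p/q\in(p,1/2]$. Source 1 has $p_1=p$ and a small $\zeta_1=\zeta$, and we write $a=1-\zeta$. Sources $2,\dots,N$ have $p_n=V$ and $\zeta_n=1/2$, with $(1-V)^{N-1}\le V$. The maximum that defines $\kappa$ is attained at source 1.

If only source 1 transmits, the probability of success is

$$
\mathbb E\max\{\sigma_1,(1-\sigma_1)V\}=p+\frac aq\,\mathbb E(\pi_1-p)^+ . \tag{14}
$$

Running source 1 in mode $0$ therefore gains $a/(2\zeta q)$ per unit of rate over silence. A profile with any other source in mode $0$ gains at most $1/R_2(0)$ per unit of rate. Take $\zeta$ small enough that the first quantity is the larger. Then, for all $r'>0$,

$$
D_{\rm hold}(r')=G_0(r')\ge1-p-\frac{ar'}{2\zeta q}.
$$

Choose $\tau$ with $2q(1-a^\tau)>c$, and run source 1 alone in mode $\tau$, at rate $r=R_1(\tau)$. By (7) and (14),

$$
D_{\rm slow}(r)\le1-p-\frac{ar(1-a^\tau)}{\zeta}<1-p-\frac{acr}{2\zeta q}\le D_{\rm hold}(cr).\qquad∎
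$$

### C. Proof of (c)

The lower bound is immediate. For the upper bound, take a policy with rate $\rho$ and error $\epsilon$. By Theorem 4, we may assume that it is a threshold policy. For each source,

$$
\operatorname{Var}\pi(t)-a^2\operatorname{Var}\pi(t-1)
=\mathbb E\big[\sigma(t)(1-\sigma(t))\,1\{Z\notin[z_0,z_1]\}\big]\le\mathbb E[U(t)],
$$

because an update is sent with conditional probability $1-\sigma(t)$ when $Z<z_0$, and $\sigma(t)$ when $Z>z_1$. Hence

$$
(1-a^2)\sum_{t=0}^{T-1}\operatorname{Var}\pi(t)\le\sum_{t=1}^T\mathbb E[U(t)]. \tag{15}
$$

Given the destination's information, draw independent bits $Y'_n(t)$ with means $\sigma_n(t)$. Then $\mathbf X(t)$ and $\mathbf Y'(t)$ are conditionally independent and identically distributed. As in [15],

$$
\Pr\big(S(\mathbf Y'(t))=S(\mathbf X(t))\big)\ge\mathbb E\big[(1-L(\boldsymbol\sigma(t)))^2\big].
$$

By Jensen's inequality, the time average of the right side is at least $(1-\epsilon)^2$.

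The pairs $(X_n(t),Y'_n(t))$ are independent across $n$. Both bits in a pair have mean $p$, and their covariance is $a^2\operatorname{Var}\pi(t-1)$. The same joint law arises if the second bit equals $X(t-1)$ with probability

$$
e(t)=\frac{a\operatorname{Var}\pi(t-1)}{pq}\le1,
$$

and is otherwise an independent bit of mean $p$.

We thus obtain a distribution on the $3^N$ configurations in which each source reports every change, is held at $0$, or is held at $1$. Under it, the selector $S(\mathbf Y)$ has mean error at most $1-(1-\epsilon)^2$. By (15), a source contributes the mean rate

$$
\frac1T\sum_{t=1}^Te(t)R(0)=\frac{2\zeta a}{T}\sum_{t=0}^{T-1}\operatorname{Var}\pi(t)\le\frac{2a}{1+a}\cdot\frac1T\sum_{t=1}^T\mathbb E[U(t)] .
$$

The total mean rate is therefore at most $\rho$.

A held value is installed by one update, after a wait of bounded expectation. Any distribution on the configurations can therefore be realized by time-sharing, with vanishing overhead. Apply this to policies whose rates have limit superior at most $r$ and whose errors approach $D(r)$, and pass to a convergent subsequence of the distributions. This gives $D_{\rm naive}(r)\le1-(1-D(r))^2$. ∎
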